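# A trust-region SQP method without a penalty function or second derivatives: superlinear convergence at degenerate KKT points with quadratic growth and directionally differentiable gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a trust-region SQP method for nonlinearly constrained optimization that uses no penalty function and evaluates only functions and gradients. The gradients are assumed to be locally Lipschitz, and second derivatives need not exist. Under a compactness assumption, the KKT residual tends to zero unless feasibility restoration fails. Suppose that an accumulation point $x^*$ is a KKT point, that $|f(x)-f(x^*)|+\|g(x)\|$ grows at least quadratically around it, where $f$ is the objective and $g$ the constraint function, and that the gradients are directionally differentiable at $x^*$. Then the whole primal sequence converges to $x^*$ Q-superlinearly, eventually with at most $4n+1$ evaluations per iteration in $n$ variables. The rate is Q-quadratic for strongly semismooth gradients. No constraint qualification, strict complementarity or Dennis–Moré condition is needed.

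## 1 Introduction

This paper deals with the nonlinear program

$$
\text{minimize } f(x)\quad\text{subject to } g(x)=0,\quad x\ge 0, \tag{1}
$$

where $f:\mathbf R^n\to\mathbf R$ and $g:\mathbf R^n\to\mathbf R^m$ have locally Lipschitz first derivatives. This class allows terms such as $\max(0,t)^2$, Huber functions and quadratic splines, which are not twice differentiable.

Methods that treat feasibility and optimality as separate goals need no penalty parameter. Examples are the method of Yamashita [26], filter methods [10] and funnel methods [12, 19]. Yamashita and Yabe [27] alternated a restoration phase and a minimization phase in a trust-region sequential quadratic programming (SQP) method, and obtained global and superlinear convergence. Their rate theorem assumes twice continuously differentiable data, convergence of the primal-dual sequence, the linear independence constraint qualification (LICQ), strict complementarity and the second-order sufficient condition (SOSC). It also assumes that the matrices in the subproblems satisfy a condition of Dennis–Moré type.

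Assumptions of this kind have been relaxed along two lines. The first concerns degenerate constraints. Wright's stabilized SQP method [24] converges superlinearly near a primal-dual solution satisfying SOSC alone [8], and a noncritical multiplier suffices for equality constraints [16]. Quasi-Newton and globalized versions are given in [7] and [11]. Wu, Wang and Hu [25] recently obtained a primal Q-quadratic rate for a corrected version, assuming Lipschitz Hessians. Anitescu [2] obtained superlinear convergence under quadratic growth and the Mangasarian–Fromovitz condition by solving quadratically constrained subproblems. Methods based on defining systems appear in [15, 17]. All these results require twice differentiable data.

The second line concerns data without second derivatives. The semismooth SQP methods of Qi [21] and of Izmailov, Kurennoy and Solodov [13] converge superlinearly, but they need a constraint qualification, and they need generalized Hessians or sufficiently accurate approximations of them. The method of multipliers needs neither [14], but each of its iterations requires the solution of a nonlinear subproblem.

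We will remove twice differentiability, the constraint qualification and the Dennis–Moré condition together, while keeping a fixed bound on the number of evaluations in each of the final iterations. To do so, we modify the two phases of [27] and add a new fast phase. Suppose that the iterates accumulate at a KKT point $x^*$ at which the gradients are directionally differentiable, and that

$$
|f(x)-f(x^*)|+\|g(x)\|\ge\gamma\|x-x^*\|^2 \tag{2}
$$

for some $\gamma>0$ and all $x$ near $x^*$ on the face of the active bounds. Theorem 4 shows that the whole primal sequence then converges to $x^*$ Q-superlinearly, and that each iteration eventually evaluates the functions and gradients at no more than $4n+1$ points. Condition (2) follows from SOSC, even if the multiplier may depend on the direction. The differentiability assumption holds automatically for semialgebraic data with locally Lipschitz gradients. Theorem 5 shows that it cannot simply be deleted, whichever deterministic method is used. We know of no published method for (1) with the guarantee of Theorem 4.

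Several ingredients come from earlier work. Jacobson and Oksman [18] used Euler's identity to obtain linear equations for the minimizer of a homogeneous function. Charisopoulos and Davis [4] obtained superlinear steps by collecting linear equations one at a time, for sharp semismooth functions with known optimal value; applied to the KKT residual, their method would need generalized Hessians. Our determinant estimate is the argument that bounds the eluder dimension of linear functions [23]. Identification of the active set and of the rank by thresholds follows [6, 15], and returning to a stored point is the watchdog idea [3]. The new ingredients are an error bound in terms of one singular value of the Jacobian of $(f,g)$, and a two-point Euler equation along the corresponding singular vectors. This equation needs neither the optimal value nor an estimate of a particular multiplier.

Section 2 fixes the notation and Section 3 states the algorithms. Global convergence is proved in Section 4 and the rate in Section 5. We write $\|\cdot\|$ for the Euclidean norm and the associated matrix norm.

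## 2 Notations

Let $w=(x,y,z)\in\mathbf R^n\times\mathbf R^m\times\mathbf R^n$, let $A(x)$ be the Jacobian of $g$, and put $L(w)=f(x)-y^tg(x)-z^tx$. The Karush–Kuhn–Tucker (KKT) conditions of (1) read

$$
r(w)=\begin{pmatrix}\nabla f(x)-A(x)^ty-z\\ g(x)\\ XZe\end{pmatrix}=0,\qquad x\ge0,\quad z\ge0,
$$

where $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$ and $e=(1,\dots,1)^t$. We call $x$ a KKT point if they hold for some multiplier $(y,z)$. An *infeasible stationary point* is a stationary point of $\|g\|^2$ on $\{x\ge0\}$ at which $g\neq0$.

The objective and the constraints are collected in

$$
c(x)=\begin{pmatrix}f(x)\\ g(x)\end{pmatrix},\qquad c'(x)=\begin{pmatrix}\nabla f(x)^t\\ A(x)\end{pmatrix}.
$$

An *evaluation* is the computation of $c$ and $c'$ at one point.

For $J\subset\{1,\dots,n\}$, let $E_J$ be the subspace of vectors whose components outside $J$ vanish, and let $P_J$ be the orthogonal projector onto it. The singular values of a matrix $B$ are written $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$, and the list is continued by zeros. The pseudoinverse of $B$ is $B^+$. For an integer $p\ge0$ we define

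$$
R_{J,p}(x)=\max\{\|g(x)\|,\ \sigma_{p+1}(c'(x)P_J)\}.
$$

## 3 Algorithm of the method

The main algorithm obtains an approximate KKT point by a restoration phase and a minimization phase. From that point it tries to start a rapidly convergent sequence. Every subproblem is an LP or a convex QP.

**[Main Algorithm]**

**(Step 0)** Choose $x_0\ge0$, $\delta_0>0$, $\varepsilon\ge0$ and $\tau\in(0,1)$, and put $k=0$.

**(Step 1)** Apply Restoration Algorithm to $x_k$ with $\delta=\delta_k$, and call the result $x_{k+\frac12}$.

**(Step 2)** Apply Minimization Algorithm to $x_{k+\frac12}$ with $\delta=\delta_k$, and call the result $w_{k+1}$. Terminate if $\|r(w_{k+1})\|\le\varepsilon$.

**(Step 3)** For $M=2,4,\dots,2^{k+1}$ in turn, run Acceleration Algorithm from $x_{k+1}$ with parameter $M$ until the run is rejected.

**(Step 4)** Put $\delta_{k+1}=\tau\delta_k$, increase $k$ by one and return to Step 1. □

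The iterates of a rejected run are discarded. If a run is never rejected, its iterates are numbered $w_{k+2},w_{k+3},\dots$ and form the rest of the sequence $\{w_k\}$.

The restoration phase takes Gauss–Newton steps, so its subproblem is always feasible.

**[Restoration Algorithm]**

**(Step 0)** The input is $x\ge0$ and $\delta>0$.

**(Step 1)** If $\|g(x)\|\le\delta/2$, return $x$.

**(Step 2)** Let $d$ solve

$$
(QP_R)\qquad \text{minimize } \|g(x)+A(x)d\|^2\quad\text{subject to } x+d\ge0,\quad \|d\|_\infty\le1,
$$

and put $\psi(x)=\|g(x)\|-\|g(x)+A(x)d\|$. If $\psi(x)=0$, terminate the whole method.

**(Step 3)** Take the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with $\|g(x+\alpha d)\|\le\|g(x)\|-\alpha\psi(x)/2$. Replace $x$ by $x+\alpha d$ and return to Step 1. □

The minimization phase uses the LP and the tangential QP of [27]. Whenever the radius is reduced, the admissible constraint violation is raised slightly, but it stays below $\delta$.

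**[Minimization Algorithm]**

**(Step 0)** The input is $\delta>0$ and $x\ge0$ with $\|g(x)\|\le\delta/2$. Put $l=1$.

**(Step 1)** Let $d$ solve

$$
(LP)\qquad \text{minimize } \nabla f(x)^td\quad\text{subject to } A(x)d=0,\quad x+d\ge0,\quad \|d\|_\infty\le1,
$$

and let $y$ and $z$ be multipliers of the first two constraints. Put $\chi=-\nabla f(x)^td$. If $\chi\le\delta$, return $(x,y,z)$.

**(Step 2)** Put $\Delta=4^{-l}$, choose a symmetric positive semidefinite matrix $H$, and let $s$ solve

$$
(QP_T)\qquad \text{minimize } \nabla f(x)^ts+\tfrac12s^tHs\quad\text{subject to } A(x)s=0,\quad x+s\ge0,\quad \|s\|_\infty\le\Delta .
$$

**(Step 3)** If

$$
f(x+s)\le f(x)-\tfrac12\delta\Delta\quad\text{and}\quad \|g(x+s)\|\le(1-2^{-l-1})\delta, \tag{3}
$$

replace $x$ by $x+s$. Otherwise increase $l$ by one. Return to Step 1. □

The matrix $H$ need not approximate anything, and $H=0$ is allowed. In the fast phase, the trust-region radius is tied to the current residuals.

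**[Acceleration Algorithm]**

**(Step 0)** The input is $x_0\ge0$ and $M\ge2$. Put $\Delta_0=1/M$ and $j=0$.

**(Step 1)** Apply Secant Algorithm to $(x_j,\Delta_j,M)$. If it fails, reject the run. Otherwise denote its output by $x_{j+1}$ and $R_{j+1}$.

**(Step 2)** Let $(y_{j+1},z_{j+1})$ minimize $\|r(x_{j+1},y,z)\|^2$ subject to $\|y\|_\infty\le M$ and $z\ge0$. If $\|r(w_{j+1})\|\le\varepsilon$, terminate the whole method.

**(Step 3)** Put $\Delta_{j+1}=M\max\{R_{j+1},\|r(w_{j+1})\|\}$. If

$$
\|x_{j+1}-x_j\|\le\tfrac12\Delta_j\quad\text{and}\quad\Delta_{j+1}\le\tfrac12\Delta_j, \tag{4}
$$

increase $j$ by one and return to Step 1. Otherwise reject the run. □

It remains to describe the step. It builds affine functions that equal one at the current trial point and should nearly vanish at the solution.

**[Secant Algorithm]**

**(Step 0)** The input is $x\ge0$, $\Delta\in(0,1]$ and $M\ge2$. Let $J$ be the set of indices of the components of $x$ that exceed $\sqrt\Delta$. Let $p$ be the number of singular values of $c'(x)P_J$ that exceed $\sqrt\Delta$. Put $u_0=P_Jx$ and $i=0$.

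**(Step 1)** If $i=2n$ or $R_{J,p}(u_i)=0$, go to Step 4.

**(Step 2)** Write $u=u_i$, $B=c'(u)P_J$ and $\sigma=\sigma_{p+1}(B)$. Define an affine function $\varphi_i$ of $q\in\mathbf R^n$ as follows.

(a) If $\|g(u)\|\ge\sigma$, put

$$
\varphi_i(q)=\frac{g(u)^t\big(g(u)+A(u)(q-u)\big)}{\|g(u)\|^2}.
$$

(b) Otherwise take unit vectors $\lambda$ and $v$ with $Bv=\sigma\lambda$ and $B^t\lambda=\sigma v$. Put

$$
u'=u-\frac{\sigma}{M}v,\qquad \ell=\lambda^tc,\qquad T_a(q)=2\ell(a)+\nabla\ell(a)^t(q-a)\quad(a=u,u'),
$$

and $\beta=T_u(u)-T_{u'}(u)$. If $\beta<\sigma^2/(2M)$, stop with failure. Otherwise put

$$
\varphi_i(q)=\frac{T_u(q)-T_{u'}(q)}{\beta}.
$$

**(Step 3)** Let $u_{i+1}$ solve

$$
(QP_S)\qquad\text{minimize } \varphi_0(q)^2+\dots+\varphi_i(q)^2\quad\text{subject to } q\in E_J,\quad\|q-u_0\|_\infty\le\Delta .
$$

Increase $i$ by one and return to Step 1.

**(Step 4)** Return a point $x_+\in\{u_0,\dots,u_i\}$ with the least value of $R_{J,p}$, together with this value. □

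In both cases $\varphi_i(u_i)=1$. All $u_i$ are nonnegative because $\Delta\le\sqrt\Delta$. Since $c(x)$ and $c'(x)$ are already known, one call needs at most $4n+1$ evaluations.

**Remark.** If $\ell-\ell(x^*)$ is positively homogeneous of degree two in $x-x^*$, Euler's identity gives $T_a(x^*)=2\ell(x^*)$ for every $a$. The difference $T_u-T_{u'}$ then vanishes at $x^*$, whether or not $\ell$ is quadratic. This is why the step needs no Hessian.

## 4 Global convergence

From now on we take $\varepsilon=0$. The results of this section rest on the following conditions.

**Assumption G**

**(G1)** The functions $f$ and $g$ are differentiable on $\mathbf R^n$, and $c'$ is locally Lipschitz.

**(G2)** For each $a\in\mathbf R$, the set $\{x\ge0\mid f(x)\le a,\ \|g(x)\|\le\delta_0\}$ is compact.

**(G3)** The matrices $H$ are chosen from a bounded set.

### 4.1 Global convergence of Restoration Algorithm

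**Theorem 1** *Under (G1), the line search of Restoration Algorithm is finite. If the algorithm does not return a point, then either it terminates at an infeasible stationary point, or it generates an infinite sequence all of whose accumulation points are infeasible stationary points.*

*Proof.* We have $\psi(x)=0$ exactly when $d=0$ solves the convex problem $(QP_R)$, that is, when $x$ is stationary for $\|g\|^2$ on $\{x\ge0\}$. For $x$ in a bounded set, (G1) and convexity of the norm give a constant $C>0$ such that

$$
\|g(x+\alpha d)\|\le\|g(x)\|-\alpha\psi(x)+C\alpha^2\qquad(0\le\alpha\le1).
$$

Hence the line search ends with $\alpha\ge\min\{1,\psi(x)/(4C)\}$.

Let $\bar x$ be an accumulation point of an infinite sequence of iterates. Then $\|g(\bar x)\|\ge\delta/2$. Assume that $\psi(\bar x)>0$, and let $\bar d$ solve $(QP_R)$ at $\bar x$. For $x\ge0$, the componentwise maximum of $\bar d$ and $-x$ is feasible for $(QP_R)$ at $x$, and it tends to $\bar d$ as $x\to\bar x$. Thus $\psi(x)\ge\psi(\bar x)/2$ near $\bar x$. The decreasing quantity $\|g\|$ then falls by a fixed positive amount infinitely often, which is impossible. □

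### 4.2 Global convergence of Minimization Algorithm

The minimization phase succeeds without any regularity of the constraints.

**Theorem 2** *Under Assumption G and for $0<\delta\le\delta_0$, Minimization Algorithm returns, after finitely many iterations, a point $w$ with $x\ge0$, $z\ge0$ and $\|r(w)\|\le2\delta$.*

*Proof.* By (3) and (G2), the iterates stay in a compact set. Let $F$ bound the total decrease of $f$ on this set. In Step 2 we have $\chi>\delta$, and $\Delta d$ is feasible for $(QP_T)$. Therefore

$$
\nabla f(x)^ts\le\nabla f(x)^ts+\tfrac12s^tHs\le-\delta\Delta+\tfrac12\Delta^2d^tHd .
$$

Together with $A(x)s=0$, this gives a constant $C$, independent of the iteration, such that

$$
f(x+s)\le f(x)-\delta\Delta+C\Delta^2,\qquad \|g(x+s)\|\le\|g(x)\|+C\Delta^2 .
$$

So the first test in (3) holds for all large $l$.

When a value $l$ is first used, $\|g(x)\|\le(1-2^{-l})\delta$. At most $2F/(\delta\Delta)$ steps are accepted with this value. Hence every trial point computed with it satisfies

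$$
\|g(x+s)\|\le(1-2^{-l})\delta+\Big(1+\frac{2F}{\delta\Delta}\Big)C\Delta^2 .
$$

The last term is $O(4^{-l})$, so it is at most $2^{-l-1}\delta$ for large $l$, and the second test in (3) holds too. Thus $l$ is increased only finitely often, and the algorithm is finite.

Let $\pi^-\ge0$ and $\pi^+\ge0$ be the multipliers of $d\ge-e$ and $d\le e$ in the last LP. Then $\nabla_xL(w)=\pi^--\pi^+$. Multiplying by $d$ and using complementarity, we get

$$
\chi=x^tz+e^t(\pi^-+\pi^+)\ge\|XZe\|+\|\nabla_xL(w)\| .
$$

Consequently $\|r(w)\|\le\chi+\|g(x)\|\le2\delta$. □

### 4.3 Global convergence of Main Algorithm

We first show that the fast phase cannot be trapped at a point that is not a KKT point.

**Lemma 1** *Assume (G1). In an infinite run of Acceleration Algorithm, $\{w_j\}$ is bounded, $\Delta_j\to0$, and $x_j$ converges to a KKT point $\bar x$ that has a multiplier with $\|y\|_\infty\le M$. Moreover $\|x_j-\bar x\|\le\Delta_j$ and $\|r(w_j)\|\le\Delta_j$ for $j\ge1$.*

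*Proof.* By (4), $\Delta_j\to0$ and $\sum_{i\ge j}\|x_{i+1}-x_i\|\le\Delta_j$. Step 3 gives $\|r(w_j)\|\le\Delta_j$. The $y_j$ are bounded by construction, and hence so are $z_j=\nabla f(x_j)-A(x_j)^ty_j-\nabla_xL(w_j)$. Any accumulation point of $(y_j,z_j)$ is a multiplier at $\bar x$. □

**Theorem 3** *Under Assumption G, Main Algorithm behaves in one of the following ways.*

*(i) It terminates at a KKT point.*

*(ii) A call of Restoration Algorithm does not return a point, and the conclusion of Theorem 1 applies.*

*(iii) It generates an infinite sequence with $x_k\ge0$, $z_k\ge0$ and $r(w_k)\to0$. In particular, every accumulation point of $\{w_k\}$ satisfies the KKT conditions.*

*Proof.* Exclude (i) and (ii). If some run of Acceleration Algorithm is infinite, Lemma 1 gives (iii). Otherwise Theorem 2 gives $\|r(w_{k+1})\|\le2\delta_0\tau^k$ for all $k$. □

Case (ii) does not occur if the restoration iterates are bounded and the system $g(x)+A(x)s=0$, $x+s\ge0$ is consistent at every $x\ge0$, because $\psi$ is then positive at infeasible points. In case (iii), every accumulation point of $\{x_k\}$ is feasible and satisfies the approximate KKT conditions. It is therefore a KKT point if it has the cone-continuity property of [1].

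## 5 Superlinear convergence of Main Algorithm

Throughout this section (G1) is in force. For a feasible point $x^*$, let $J_*$ be the index set of its positive components, and put $E_*=E_{J_*}$. The error of the trapezoidal rule on the segment from $x^*$ to $u$ is measured by

$$
\omega(u)=2\big(c(u)-c(x^*)\big)-\big(c'(u)+c'(x^*)\big)(u-x^*). \tag{5}
$$

**Assumption L**

**(L1)** The point $x^*$ is a KKT point.

**(L2)** Inequality (2) holds with some $\gamma>0$ for all $x\in E_*$ near $x^*$.

**(L3)** $\omega(u)=o(\|u-x^*\|^2)$ as $u\to x^*$ in $E_*$.

The rate will be expressed through the nondecreasing function

$$
\eta(\rho)=\rho+\sup\left\{\frac{\|\omega(u)\|}{\|u-x^*\|^2}\ \middle|\ u\in E_*,\ 0<\|u-x^*\|\le\rho\right\},
$$

where an empty supremum is zero. It is finite by (G1), and (L3) says that $\eta(\rho)\to0$ as $\rho\downarrow0$. When it exists, we write

$$
c''(d)=\lim_{t\downarrow0}\frac{c'(x^*+td)-c'(x^*)}{t}.
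$$

This matrix need not be linear in $d$. The next lemma relates Assumption L to familiar conditions.

**Lemma 2** *Let $x^*$ be feasible.*

*(i) If $c''(d)$ exists for all $d$, then (L3) holds. If in addition*

$$
c'(x^*+d)=c'(x^*)+c''(d)+O(\|d\|^2), \tag{6}
$$

*then $\eta(\rho)=O(\rho)$.*

*(ii) If $f$ and $g$ are semialgebraic, then $c''(d)$ exists for all $d$, and $\eta(\rho)=O(\rho^\alpha)$ for some $\alpha>0$.*

*(iii) Let (L1) hold and let $c''(d)$ exist for all $d$. Suppose that for each nonzero $d\in E_*$ with $A(x^*)d=0$ there is a multiplier $(y,z)$ with $(1,-y^t)c''(d)d\ne0$. Then (L2) holds.*

*(iv) Let $S$ be the feasible set. Suppose that, for positive constants $\gamma_1,\gamma_2$ and $x$ near $x^*$, we have $f(x)\ge f(x^*)+\gamma_1\|x-x^*\|^2$ when $x\in S$, and $\operatorname{dist}(x,S)\le\gamma_2\|g(x)\|$ when $x\ge0$. Then (L1) and (L2) hold.*

*Proof.* (i) The difference quotients that define $c''$ are Lipschitz in $d$ on the unit ball, uniformly for $t\in(0,1]$. Their convergence is therefore uniform. Thus $c''$ is continuous and positively homogeneous, and $c'(x^*+d)=c'(x^*)+c''(d)+o(\|d\|)$. Integration along the segment gives

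$$
c(x^*+d)=c(x^*)+c'(x^*)d+\tfrac12c''(d)d+o(\|d\|^2). \tag{7}
$$

Substituting both expansions into (5) proves (L3). Under (6), the same computation gives $\omega(x^*+d)=O(\|d\|^3)$.

(ii) A semialgebraic function of one variable either vanishes for all small $t>0$ or is asymptotic to $at^\alpha$ as $t\downarrow0$, with $a\neq0$ and $\alpha$ rational [5]. The entries of the difference quotients are bounded and semialgebraic in $t$, so they converge. By (i), the semialgebraic function $\eta$ tends to zero, so its exponent is positive.

(iii) If (L2) fails, there are points $u\to x^*$ in $E_*$ with $\rho=\|u-x^*\|>0$, $c(u)-c(x^*)=o(\rho^2)$ and $(u-x^*)/\rho\to d$. Then $d\in E_*$, $\|d\|=1$ and $A(x^*)d=0$. For every multiplier, $(1,-y^t)c'(x^*)=z^t$ vanishes on $E_*$. Hence (7) gives $(1,-y^t)c''(d)d=0$, a contradiction.

(iv) Let $x\ge0$ be near $x^*$, let $\hat x$ be a nearest point of $S$, and let $C$ be a local Lipschitz constant of $f$. Then

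$$
f(x)-f(x^*)+C\gamma_2\|g(x)\|\ge\gamma_1\|\hat x-x^*\|^2 .
$$

So $x^*$ locally minimizes $f+C\gamma_2\|g\|$ on $\{x\ge0\}$, and the first-order condition of this problem gives (L1). Since $\|x-x^*\|^2\le2\|\hat x-x^*\|^2+2\gamma_2^2\|g(x)\|^2$, we also obtain (L2). □

Condition (6) holds for Lipschitz Hessians and, more generally, for strongly semismooth gradients [22]. For twice differentiable data, the quantity in (iii) is $d^t\nabla_x^2L\,d$ and the directions in (iii) are critical directions. Hence SOSC implies (L2).

**Example.** Consider

$$
f(x)=-(x_1-1)^2+(x_2-1)^2+x_3^2,\qquad g(x)=(x_1-1)|x_1-1| .
$$

The solution is $x^*=(1,1,0)^t$. There $g$ is not twice differentiable, $A(x^*)=0$, and strict complementarity fails. For every multiplier, the Lagrangian has negative curvature along at least one of the critical directions $(\pm1,0,0)^t$. Assumption L nevertheless holds, because $\nabla f(x^*)=0$, $f(x)+2|g(x)|=\|x-x^*\|^2$ and $\omega\equiv0$.

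We turn to the analysis of Secant Algorithm. Choose $K\ge1$ that is both a bound and a Lipschitz constant for $c'$ on the closed unit ball about $x^*$. Put

$$
B(u)=c'(u)P_{J_*},\quad B_*=B(x^*),\quad p_*=\operatorname{rank}B_*,\quad\mu=\|B_*^+\|,\quad R=R_{J_*,p_*}.
$$

The first step is to show that $R$ measures the distance to $x^*$.

**Lemma 3** *Under Assumption L, there are $\kappa\in(0,1]$ and $\bar\rho\in(0,1/(2K)]$ such that*

$$
\kappa\|u-x^*\|\le R(u)\le K\|u-x^*\|\qquad(u\in E_*,\ \|u-x^*\|\le\bar\rho). \tag{8}
$$

*Proof.* The upper bound follows from $g(x^*)=0$ and $\sigma_{p_*+1}(B(u))\le\|B(u)-B_*\|$.

Suppose that the lower bound fails. Then there is a sequence $u\to x^*$ in $E_*$ with $R(u)=o(\rho)$, where $d=u-x^*$ and $\rho=\|d\|>0$. We omit the sequence index. We have $A(x^*)d=g(u)+O(\rho^2)=o(\rho)$. For a multiplier $(y,z)$ we have $z^td=0$, and so $\nabla f(x^*)^td=y^tA(x^*)d=o(\rho)$. Therefore

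$$
B_*d=o(\rho),\qquad b:=c(u)-c(x^*)=o(\rho). \tag{9}
$$

Let $\Pi=I-B_*B_*^+$, so that $\Pi B_*=0$. We claim that

$$
\Pi B(u)v=o(\rho)\quad\text{for every bounded sequence } v \text{ with } B_*v\to0. \tag{10}
$$

If $p_*=0$, this follows from $\|B(u)\|\le R(u)$. Otherwise let $\tilde B$ be a best approximation of $B(u)$ of rank at most $p_*$. Then $\|\tilde B-B(u)\|=o(\rho)$ and $\|\tilde B-B_*\|=O(\rho)$. On the $p_*$-dimensional space $N=\operatorname{range}B_*^t$ we eventually have $\|\tilde B\nu\|\ge\|\nu\|/(2\mu)$. Hence $\tilde B$ maps $N$ onto the whole range of $\tilde B$. Choose $\nu\in N$ with $\tilde B\nu=\tilde Bv$. Since $\tilde Bv\to0$, we have $\nu\to0$. It follows that

$$
\Pi\tilde Bv=\Pi(\tilde B-B_*)\nu=o(\rho),
$$

which proves (10).

Take $v=d/\rho$ in (10). By (5) and (L3),

$$
2\Pi b=\Pi B(u)d+\Pi\omega(u)=o(\rho^2).
$$

The point $\hat u=u-B_*^+b$ lies in $E_*$, and $\hat u-u=o(\rho)$ by (9). Consequently $\|\hat u-x^*\|=(1+o(1))\rho$ and

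$$
c(\hat u)-c(x^*)=b+B_*(\hat u-u)+O(\rho\|\hat u-u\|)=\Pi b+o(\rho^2)=o(\rho^2).
$$

This contradicts (L2). □

The next lemma estimates the affine functions of Secant Algorithm.

**Lemma 4** *Let Assumption L hold. Consider Step 2 of Secant Algorithm with $J=J_*$ and $p=p_*$, at a point $u\in E_*$ with $0<\rho:=\|u-x^*\|\le\bar\rho$. If $M\ge4K$, the step does not fail. Whenever it does not fail, the resulting function $\varphi$ satisfies*

$$
\|\nabla\varphi\|\le\frac{2K}{\kappa\rho},\qquad|\varphi(x^*)|\le C_1M\eta(2K\rho),\qquad\text{where } C_1=\frac{10K^2}{\kappa^2}+\frac{4\mu K}{\kappa}.
$$

*Proof.* In case (a) we have $\|g(u)\|=R(u)\ge\kappa\rho$ and $\|g(u)+A(u)(x^*-u)\|\le K\rho^2/2$. Thus $\|\nabla\varphi\|\le K/(\kappa\rho)$ and $|\varphi(x^*)|\le K\rho/(2\kappa)$. This suffices because $\eta(2K\rho)\ge2K\rho$.

In case (b) we have $\kappa\rho\le\sigma\le K\rho$. The vector $v=B(u)^t\lambda/\sigma$ belongs to $E_*$. Hence $u'\in E_*$ and $\|u'-x^*\|\le2K\rho\le1$. Put $h=\sigma/M$. Since $\nabla\ell(u)^tv=\sigma$ and $\nabla\ell$ is $K$-Lipschitz,

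$$
\beta=2\big(\ell(u)-\ell(u')\big)-h\nabla\ell(u')^tv\ge h\sigma-2Kh^2=\frac{\sigma^2}{M}\Big(1-\frac{2K}{M}\Big).
$$

So the step does not fail if $M\ge4K$.

Now assume that $\beta\ge\sigma^2/(2M)$. Then $\|\nabla\varphi\|\le Kh/\beta\le2K/(\kappa\rho)$. By (5),

$$
T_a(x^*)=2\ell(x^*)+\nabla\ell(x^*)^t(a-x^*)+\lambda^t\omega(a).
$$

Subtracting these identities for $a=u$ and $a=u'$ gives

$$
\beta\varphi(x^*)=h\,\lambda^tB_*v+\lambda^t\big(\omega(u)-\omega(u')\big). \tag{11}
$$

Both $\|B_*v\|$ and $\|B_*^t\lambda\|$ are at most $\sigma+K\rho\le2K\rho$. Since $B_*=B_*B_*^+B_*$, we obtain

$$
|\lambda^tB_*v|=|(B_*^t\lambda)^tB_*^+(B_*v)|\le4\mu K^2\rho^2 .
$$

Moreover $\|\omega(u)\|+\|\omega(u')\|\le5K^2\rho^2\eta(2K\rho)$. Dividing (11) by $\beta$ yields

$$
|\varphi(x^*)|\le\frac{8\mu K^2\rho}{\kappa}+\frac{10K^2M}{\kappa^2}\eta(2K\rho)\le C_1M\eta(2K\rho).\qquad\square
$$

We now show that $2n$ such functions locate $x^*$ to within $o(\Delta)$.

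**Lemma 5** *Under Assumption L, there is $\bar\Delta\in(0,1]$, independent of $M$, with the following property. Apply Secant Algorithm to $(x,\Delta,M)$ with $\|x-x^*\|\le\Delta\le\bar\Delta$. Then $J=J_*$ and $p=p_*$, and the algorithm does not fail if $M\ge4K$. Whenever it does not fail, its output satisfies $x_+\in E_*$, $\|x_+-x^*\|\le\bar\rho$ and*

$$
\|x_+-x^*\|\le\frac K\kappa\|x-x^*\|, \tag{12}
$$

$$
\|x_+-x^*\|\le C_2Mn^{3/2}\,\eta(4K\sqrt n\,\Delta)\,\Delta,\qquad\text{where } C_2=\frac{224\,C_1K^2}{\kappa^2}. \tag{13}
$$

*Proof.* The components of $x$ differ from those of $x^*$ by at most $\Delta$. The singular values of $B(x)$ differ from those of $B_*$ by at most $K\Delta$. For small $\Delta$, the threshold $\sqrt\Delta$ therefore gives $J=J_*$ and $p=p_*$. We also require $2\sqrt n\,\bar\Delta\le\bar\rho$.

Since $\|u_0-x^*\|\le\|x-x^*\|\le\Delta$, the point $x^*$ is feasible for every subproblem $(QP_S)$. The vectors $d_i=u_i-x^*$ satisfy

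$$
\|d_i\|\le D:=2\sqrt n\,\Delta\le\bar\rho .
$$

Thus Lemmas 3 and 4 apply, and no failure occurs if $M\ge4K$. Suppose that no failure occurs. By Step 4 and (8),

$$
\|x_+-x^*\|\le\frac K\kappa\min_i\|d_i\|. \tag{14}
$$

This proves (12). It also proves (13) if some $d_i$ is zero, so we assume that none is. Then all of $\varphi_0,\dots,\varphi_{2n-1}$ are constructed. Put

$$
a_i=\nabla\varphi_i,\qquad\rho=\min_{i<2n}\|d_i\|,\qquad K_1=\frac{2K}{\kappa},\qquad\xi=C_1M\eta(2KD)>0 .
$$

Lemma 4 gives $\|a_i\|\le K_1/\rho$ and $|\varphi_i(x^*)|\le\xi$. By (14), estimate (13) follows once we prove

$$
\rho\le56\,nK_1\xi D. \tag{15}
$$

For $\xi>1/2$ this follows from $\rho\le D$, so let $\xi\le1/2$.

Let $0\le j<2n$. Because $x^*$ is feasible for $(QP_S)$, we have

$$
\sum_{i<j}\varphi_i(u_j)^2\le\sum_{i<j}\varphi_i(x^*)^2\le j\xi^2 .
$$

Since $a_i^td_j=\varphi_i(u_j)-\varphi_i(x^*)$ and $\varphi_j(u_j)=1$, it follows that

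$$
\sum_{i<j}(a_i^td_j)^2\le4j\xi^2,\qquad a_j^td_j\ge\tfrac12 . \tag{16}
$$

Consider the positive definite matrices

$$
W_j=(\xi/D)^2I+\sum_{i<j}a_ia_i^t\qquad(0\le j\le2n).
$$

By (16), $d_j^tW_jd_j\le(1+4j)\xi^2\le8n\xi^2$ for $j<2n$. The Cauchy–Schwarz inequality now gives

$$
\frac{\det W_{j+1}}{\det W_j}=1+a_j^tW_j^{-1}a_j\ge\frac{(a_j^td_j)^2}{d_j^tW_jd_j}\ge\frac1{32n\xi^2}.
$$

Multiply these $2n$ inequalities, and apply the arithmetic-geometric mean inequality to the eigenvalues of $(D/\xi)^2W_{2n}$. The result is

$$
\frac1{(32n\xi^2)^2}\le\Big(\frac{\det W_{2n}}{\det W_0}\Big)^{1/n}\le1+\frac{2K_1^2D^2}{\xi^2\rho^2}\le\frac{3K_1^2D^2}{\xi^2\rho^2}.
$$

Hence $\rho\le32\sqrt3\,nK_1\xi D$, which implies (15). □

One of the runs started near $x^*$ passes all the tests.

**Lemma 6** *Under Assumption L, there are a number $M\in\{2,4,8,\dots\}$ and a neighborhood $U$ of $x^*$ such that no run of Acceleration Algorithm with parameter $M$ and nonnegative starting point in $U$ is rejected.*

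*Proof.* Fix a multiplier $(y^*,z^*)$. Choose $C_3\ge K$ such that

$$
\|r(x,y^*,z^*)\|\le C_3\|x-x^*\|\qquad(\|x-x^*\|\le1). \tag{17}
$$

Fix a power of two $M\ge\max\{4K/\kappa^2,\ \|y^*\|_\infty,\ 1/\bar\Delta\}$. Then $M\ge4K$ and $\Delta_0=1/M\le\bar\Delta$. By (L3), there is $\hat\Delta\in(0,\Delta_0/2]$ with

$$
C_2C_3M^2n^{3/2}\eta(4K\sqrt n\,\hat\Delta)\le\tfrac12 . \tag{18}
$$

Write $\rho_j=\|x_j-x^*\|$. Choose $U$ so small that $x_0\in U$ implies $\rho_0\le\kappa\Delta_0/(4K)$ and $MC_3K\rho_0/\kappa\le\hat\Delta$.

We show by induction that every iteration that is reached satisfies

$$
\rho_j\le\frac{\kappa}{4K}\Delta_j,\qquad\text{and}\qquad\Delta_j\le\hat\Delta\ \text{ if } j\ge1, \tag{19}
$$

and does not reject the run. Condition (19) holds for $j=0$. Assume it for $j$. Then Lemma 5 applies and Secant Algorithm does not fail. By (12),

$$
\|x_{j+1}-x_j\|\le\frac{2K}{\kappa}\rho_j\le\tfrac12\Delta_j .
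$$

The pair $(y^*,z^*)$ is feasible in Step 2. Unless the method terminates there, (8) and (17) give

$$
M\kappa\rho_{j+1}\le\Delta_{j+1}\le MC_3\rho_{j+1}.
$$

The left inequality implies the first part of (19) for $j+1$. For $j=0$, the right inequality and (12) give $\Delta_1\le\hat\Delta\le\Delta_0/2$. For $j\ge1$, the right inequality, (13) and (18) give $\Delta_{j+1}\le\Delta_j/2$. Thus (4) holds, and so does (19) for $j+1$. □

We can now prove the main result.

**Theorem 4** *Assume (G1). Let Main Algorithm generate an infinite sequence $\{w_k\}$, and let some accumulation point $x^*$ of $\{x_k\}$ satisfy Assumption L. Then the following hold.*

*(i) The whole sequence $\{x_k\}$ converges to $x^*$, and $\{w_k\}$ is bounded.*

*(ii) From some iteration on, Restoration Algorithm and Minimization Algorithm are not called, no run is rejected, and each iteration uses at most $4n+1$ evaluations.*

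*(iii) There is a constant $C$ such that, for all large $k$,*

$$
\|x_{k+1}-x^*\|\le C\,\eta\big(C\|x_k-x^*\|\big)\,\|x_k-x^*\|,\qquad\|r(w_k)\|\le C\|x_k-x^*\|. \tag{20}
$$

*In particular, $x_k\to x^*$ Q-superlinearly. The convergence is Q-quadratic under (6), and it has Q-order greater than one if $f$ and $g$ are semialgebraic.*

*Proof.* Suppose that every run of Acceleration Algorithm is rejected. Then all points $x_{k+1}$ come from Step 2 of Main Algorithm. Take $M$ and $U$ from Lemma 6. There is an index $k$ with $x_{k+1}\in U$ and $2^{k+1}\ge M$. At this iteration, Step 3 starts a run from $x_{k+1}$ with parameter $M$. Its rejection contradicts Lemma 6.

Hence some run is never rejected. Since the method does not terminate, this run is infinite and forms the tail of $\{w_k\}$. By Lemma 1 its primal iterates converge, and the limit must be $x^*$. This proves (i) and (ii).

Let $M$ now denote the parameter of this run, which may differ from that of Lemma 6. Use the index $j$ of the run and put $\rho_j=\|x_j-x^*\|$. By Lemma 1, $x^*$ has a multiplier with $\|y^*\|_\infty\le M$. Choose $C_3\ge K$ so that (17) holds for this multiplier. Step 2 then gives $\|r(w_j)\|\le C_3\rho_j$ for large $j$.

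Lemma 1 also gives $\rho_j\le\Delta_j\to0$, and Secant Algorithm never fails in this run. So Lemma 5 applies for all large $j$. In particular $R_j=R(x_j)\le K\rho_j$, and hence $\Delta_j\le MC_3\rho_j$, for all large $j$. Substituting this bound into (13) proves (20). The final assertions follow from (L3) and Lemma 2. □

In the regular case we recover the residual estimate of [27, Theorem 4], without assuming convergence of the sequence and without a condition on Hessian approximations.

**Corollary 1** *Let $f$ and $g$ be twice continuously differentiable, and let Main Algorithm generate an infinite sequence. Suppose that an accumulation point $x^*$ of $\{x_k\}$ belongs to a KKT triple $w^*$ satisfying LICQ, strict complementarity and SOSC. Then $w_k\to w^*$ and $\|r(w_{k+1})\|=o(\|r(w_k)\|)$.*

*Proof.* Assumption L holds by Lemma 2. By Theorem 4, $x_k\to x^*$, $r(w_k)\to0$ and $\{w_k\}$ is bounded. The multiplier is unique, so $w_k\to w^*$. Under the three stated conditions the Jacobian of $r$ at $w^*$ is nonsingular [9]. Hence $\|x_k-x^*\|=O(\|r(w_k)\|)$, and (20) gives the result. □

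**Remark.** Condition (L2) was used only to prove (8). For twice continuously differentiable data, it can be replaced in Theorem 4 by the existence of a multiplier for which $\nabla_x^2L$ is a nondegenerate bilinear form on $V=\{d\in E_*\mid A(x^*)d=0\}$. To see this, pass to a subsequence in the proof of Lemma 3 with $d/\rho\to\bar d\in V$. Since $(1,-y^t)\Pi=(1,-y^t)$, relation (10) gives $v^t\nabla_x^2L\,\bar d=0$ for all $v\in V$, a contradiction. When no bound is active, this is the noncriticality assumption of [16, 25].

Finally we show that (L3) cannot be omitted. The proof is a resisting-oracle construction in the manner of [20].

**Theorem 5** *There is a constant $\theta>0$ with the following property. Let $n=1$ and $g\equiv0$. Consider any deterministic method that generates points $u_0,u_1,\dots$, each determined by the values and derivatives of $f$ at the preceding ones. Then there is a strongly convex $f$ with Lipschitz derivative whose minimizer $x^*>0$ satisfies (L1) and (L2), and for which $|u_k-x^*|\ge\theta^{k+1}$ for all $k$.*

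*Proof.* Fix a smooth function $\zeta$ supported in $[-1,1]$ with $\zeta(t)=t$ for $|t|\le1/2$. Choose $\theta\in(0,1/8]$ with $2\theta\max|\zeta''|\le1/2$. We construct functions $f_k$ and intervals $I_k=[m_k-\theta^k,m_k+\theta^k]$ such that $f_k(x)-\frac12(x-m_k)^2$ is constant on $I_k$.

Start with $m_0=2$ and $f_0(x)=\frac12(x-2)^2$. Given $u_k$, choose $s_k\in\{-1,1\}$ so that $m_{k+1}=m_k+2s_k\theta^{k+1}$ satisfies $|u_k-m_{k+1}|\ge2\theta^{k+1}$. Put

$$
f_{k+1}(x)=f_k(x)-2s_k\theta^{2k+1}\zeta\big(\theta^{-k}(x-m_k)\big),
$$

and answer the query at $u_k$ with $f_{k+1}$. The interval $I_{k+1}$ lies in the middle half of $I_k$, so $f_{k+1}$ has the required form on it. Also $\operatorname{dist}(u_k,I_{k+1})\ge\theta^{k+1}$.

The second derivative of $f_{k+1}-f_k$ has absolute value at most $1/2$ and vanishes outside $I_k\setminus I_{k+1}$. These sets are disjoint, so $1/2\le f_k''\le3/2$ for all $k$. The functions $f_k$ and $f_k'$ converge uniformly. The limit $f$ is therefore strongly convex with Lipschitz derivative. Since $f_k'(m_k)=0$, its minimizer is $x^*=\lim m_k$, which lies in every $I_k$. Thus $x^*>0$, and (L1) and (L2) hold.

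All later corrections are supported in $I_{k+1}$, so $f$ agrees with $f_{k+1}$ near $u_k$. Hence the method applied to $f$ generates the points $u_k$, and $|u_k-x^*|\ge\theta^{k+1}$. □

## 6 Concluding remarks

We have given a method without a penalty function for problems with locally Lipschitz gradients. Its primal iterates converge Q-superlinearly as soon as they accumulate at a KKT point where (2) holds and the gradients are directionally differentiable. Compared with [27], the rate no longer depends on twice differentiability, LICQ, strict complementarity, a Dennis–Moré condition or assumed convergence of the iterates, and SOSC is replaced by the weaker condition (2).

The theorem concerns a new algorithm, whose fast phase solves least-squares QPs in place of the classical SQP subproblem. One fast iteration solves up to $2n+1$ convex QPs and uses about four times as many evaluations as a finite-difference Hessian. The analysis assumes exact arithmetic, gives no bound on the work done before the final run begins, and has not been tested numerically. It does not cover minimizers that have no Lagrange multiplier or that are not isolated on their active face.
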